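# The Worst-Case Trade-off Between Cutting Planes and Backtracking Depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutting planes reduce backtracking when they let the linear programming relaxation recognize, after little branching, that a partial assignment has no feasible extension. We ask how many inequalities this takes in the worst case over all subsets of $\{0,1\}^n$. The inequalities are globally valid and use only the original variables, and branching is on variables. For $0\le r\le n/2$, we show that refuting every inconsistent partial assignment within $r$ levels takes $3^{n+r}/\binom{n+r}{r}$ inequalities, up to a factor $2^{o(n)}$. The same number is needed for the rank $r$ test of partial LP-consistency to detect every inconsistency. The lower bound holds for arbitrary linear inequalities, and clauses attain it. For clausal inequalities we also determine the trade-off with tree size. In particular, $2^{n+o(n)}$ clauses guarantee refutations with about $1.12^n$ leaves, and the base of this exponential is optimal. For tree size with arbitrary inequalities, and for the reformulation and linearization technique, we obtain bounds that leave a gap.

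**Keywords** Cutting planes · Backtracking · LP-consistency · Lower bounds · List decoding

## 1 Introduction

A branch-and-bound search wastes effort whenever it enters a node whose partial assignment has no feasible extension. How much it wastes depends on the formulation. If the formulation is *LP-consistent* [4], the linear programming (LP) relaxation is infeasible at every such node. A weaker formulation may allow the search to descend many levels before it discovers the mistake.

Davarnia, Rajabalizadeh and Hooker [5] study the ground between these cases. Their *partial LP-consistency of rank $r$* tests whether a partial assignment has an LP-feasible 0–1 extension to every set of $r$ further variables. They remove assignments that fail the test by *consistency cuts*, which they derive from the reformulation and linearization technique (RLT). These cuts are globally valid, so one cut may serve many nodes. A search therefore has two resources against backtracking: a pool of valid inequalities, and a rank to which it looks ahead. We determine the worst-case rate at which one can be exchanged for the other.

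Our contributions are as follows. Let
$$\Lambda(n,r)=3^{n+r}\Big/\binom{n+r}{r}.$$
We show that every 0–1 set has a formulation with at most $(n+1)\Lambda(n,r)$ clauses on which the rank $r$ test rejects all inconsistent assignments. Our main result is that, for $r\le n/2$, this is optimal up to a factor $2^{o(n)}$. It remains optimal when the inequalities have arbitrary real coefficients and the $r$ variables are chosen adaptively. Thus no choice of globally valid cuts improves the worst-case exponent attained by clauses.

We then limit the number of leaves in a refutation to $2^r$, with no limit on depth. For clausal formulations the answer becomes $\max\{2^n,\,2^{-r}\Lambda(n,r)\}$, again up to a factor $2^{o(n)}$. Some sets need $2^{n-1}$ inequalities merely to be formulated. With a comparable budget of $2^{n+o(n)}$, the worst-case depth is $(1/2+o(1))n$, yet trees with $2^{0.164n}$ leaves always suffice, as does RLT of level $0.164n$. This quantifies the observation in [5] that RLT can achieve a rank higher than its level. We also bound that advantage. For $n^{4/5}\le r=o(n)$, level $r$ saves no more inequalities in the worst case than rank $(2+o(1))r$.

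The lower bounds concern a fixed pool of inequalities that must serve all partial assignments. They do not cover local cuts, general disjunctions or arbitrary extended formulations, and we do not claim that the hard sets have compact formulations.

After a review of related work, Section 3 defines the measures of backtracking. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 combines them, and Section 7 concludes.

## 2 Related Work

Jeroslow [11] showed that every subset of $\{0,1\}^n$ can be defined by $2^{n-1}$ inequalities, and that parity needs this many. At the other extreme, listing all prime implicates eliminates backtracking. Chandra and Markowsky [1] bound their maximum number between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$. We know of no earlier determination of the worst-case exponent when limited branching is allowed. Kaibel and Weltge [12] developed Jeroslow's argument into the method of hiding sets. We likewise exhibit many points of which a valid inequality can separate only a few, but our points are fractional.

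The closest work on trading size for inference concerns clauses. For clause sets, LP-consistency coincides with unit refutation completeness, which can require exponentially many additional clauses [13]. Gwynne and Kullmann [10] prove exponential separations between consecutive fixed levels of generalized unit propagation. They count the prime implicates whose derivation a single clause can trigger. Our counting follows this pattern, but it must handle arbitrary inequalities and depth linear in $n$, and it must give the exact exponent.

Lower bounds for individual branch-and-bound trees appear in [3, 6], and comparisons with lift-and-project in [2]. There the formulation is given, whereas we optimize over all formulations of a set.

We borrow several standard tools: random covering designs [9], nested covers in the spirit of successive refinement [8], random list-decodable codes [7], and adversary arguments for tree size [15].

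## 3 Definitions and Background

### 3.1 Formulations and refutations

Let $N=\{1,\dots,n\}$ and $X\subseteq\{0,1\}^n$. A *formulation* of $X$ is a finite system of linear inequalities whose 0–1 solutions are exactly $X$. Its *size* is the number of inequalities, not counting the bounds $0\le x_j\le1$. Its LP relaxation is denoted by $P\subseteq[0,1]^n$.

For disjoint $U,V\subseteq N$, we identify the partial assignment $x_U=1$, $x_V=0$ with the face $F(U,V)$ of the unit cube. Its *scope* is $U\cup V$. The face is *inconsistent* if it contains no point of $X$. This happens exactly when its *clause*
$$\sum_{j\in U}(1-x_j)+\sum_{j\in V}x_j\ge1$$
is valid for $X$. A formulation is *clausal* if all its inequalities are clauses.

A *refutation* of a face $F$ is a binary tree rooted at $F$ in which each internal node branches on a free variable and each leaf is a face disjoint from $P$.

Level $r$ of RLT [16] multiplies each inequality, including the bounds, by each product $\prod_{j\in J_1}x_j\prod_{j\in J\setminus J_1}(1-x_j)$ with $J_1\subseteq J$ and $|J|=r$. It then replaces $x_j^2$ by $x_j$ and each remaining nonlinear monomial by a new variable. This is the lifted system in Algorithm 2 of [5]. Let $P_r$ be its projection onto $x$, with $P_0=P$. We use the standard fact [14] that, for $1\le r\le n$ and $j\in N$,
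$$P_r\subseteq\operatorname{conv}\{x\in P_{r-1}: x_j\in\{0,1\}\}.\tag{3.1}$$

### 3.2 Measures of backtracking

**Definition 3.1** For an integer $0\le r\le n$, consider the following conditions on a formulation, each required of every inconsistent face $F$.

- (*rank*) There is a set $J$ of at most $r$ free variables such that every 0–1 assignment to $x_J$ turns $F$ into a face disjoint from $P$.
- (*depth*) $F$ has a refutation of depth at most $r$.
- (*tree*) $F$ has a refutation with at most $2^r$ leaves.
- (*RLT*) $F$ is disjoint from $P_r$.

Let $M_{\rm rank}(n,r)$ be the least $M$ such that every $X\subseteq\{0,1\}^n$ has a formulation of size at most $M$ satisfying the rank condition. Define $M_{\rm depth}$, $M_{\rm tree}$ and $M_{\rm RLT}$ likewise. Define $M^{\rm cl}_{\rm tree}$ by allowing only clausal formulations.

The rank condition says that the parameter $r_{\min}$ of [5, Proposition 5.5] never exceeds $r$. For $r=0$, all four conditions are LP-consistency.

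**Proposition 3.1** *Each condition in Definition 3.1 implies the next. Hence*
$$2^{n-1}\le M_{\rm RLT}\le M_{\rm tree}\le M_{\rm depth}\le M_{\rm rank}.$$

*Proof* The bound $2^{n-1}$ is Jeroslow's. Only the last implication needs proof, and we use the usual Horton–Strahler argument (cf. [10]). We show by induction on the tree that a face with a refutation of fewer than $2^{r+1}$ leaves misses $P_r$. This is clear for a single leaf.

Otherwise $r\ge1$, and the root $F$ branches on some $x_j$. One child $F'$ has fewer than $2^r$ leaves and so misses $P_{r-1}$. The other child $F''$ misses $P_r$. By (3.1), a point of $P_r\cap F$ is a convex combination of points of $P_{r-1}$ with $x_j\in\{0,1\}$. These points lie in $F$, because $F$ is a face of the cube. They therefore lie in $F''$, and so does their combination, a contradiction. □

**Example 3.1** Consider the inequalities $2x_j\ge1$ for $j\in N$ and $2\sum_jx_j\le2n-1$, which have no 0–1 solution. A branch that assigns only ones stays LP-feasible until all variables are fixed, so a refutation of the whole cube needs depth $n$. However, $n+1$ leaves suffice. Level 1 of RLT also suffices, since $(1-x_j)(2x_j-1)\ge0$ linearizes to $x_j\ge1$.

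Throughout, $n$ is sufficiently large. We write $f\gtrsim g$ if $f\ge2^{-O(n^{3/4}\log n)}g$ with an absolute implied constant, and $f\approx g$ if this holds in both directions. We also note that
$$\frac{\Lambda(n,r)}{\Lambda(n,r+1)}=\frac{n+r+1}{3(r+1)}\in\Big[\frac13,\,n\Big].\tag{3.2}$$

## 4 Power of Clausal Cuts

Both constructions in this section steer the search toward a small collection of scopes. For $t\le u\le v\le n$, the $t$-subsets of a $v$-set can be covered by at most
$$(n+1)\binom vt\Big/\binom ut\tag{4.1}$$
of its $u$-subsets. Indeed, a random $u$-subset contains a given $t$-subset with probability $\pi=\binom ut/\binom vt$. So $\lceil n/\pi\rceil$ independent choices all miss it with probability at most $e^{-n}<2^{-n}$.

For $t+r\le u\le n$, we also have
$$2^u\frac{\binom nt}{\binom ut}=2^u\frac{\binom nu}{\binom{n-t}{n-u}}\le2^u\frac{\binom nu}{\binom{n-u+r}{r}}=\frac{2^u\binom{n+r}{u}}{\binom{n+r}{r}}.\tag{4.2}$$
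By the binomial theorem, the last expression sums over $u$ to at most $\Lambda(n,r)$.

### 4.1 Bounded rank

**Proposition 4.1** *For $0\le r\le n$, every $X$ has a clausal formulation of size at most $(n+1)\Lambda(n,r)$ that satisfies the rank condition.*

*Proof* For each $t\le n-r$, cover the $t$-subsets of $N$ by $(t+r)$-subsets as in (4.1). Include the clause of every inconsistent face whose scope is a chosen set. The size bound follows from (4.2). The set $N$ is chosen when $t=n-r$, so the clauses form a formulation.

Let $F$ be inconsistent with scope $I$. Some chosen set $I'\supseteq I$ has $|I'\setminus I|\le r$, where we use $I'=N$ if $|I|>n-r$. Every extension of $F$ to $I'$ is inconsistent and is excluded by its own clause. □

### 4.2 Bounded tree size

The preceding construction spends one clause on each leaf. When depth is unrestricted, we can wait to add a clause until it removes many nodes at once.

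**Proposition 4.2** *For $0\le r\le n$,*
$$M^{\rm cl}_{\rm tree}(n,r)\le2^n+2^{O(\sqrt n\log n)}\,2^{-r}\Lambda(n,r).$$

*Proof* Let $w=\lceil\sqrt n\rceil$. We first obtain refutations with at most $2^{r+w+1}$ leaves. Start with the clauses of all points outside $X$. They suffice for faces with at most $r$ free variables.

For each $t<n-r$, choose integers $t+r=u_1<\dots<u_k=n$ with gaps at most $w$ and $k\le w+1$. Put $\mathcal I_{t,k}=\{N\}$. For $i=k-1,\dots,1$, form $\mathcal I_{t,i}$ by covering the $t$-subsets of each member of $\mathcal I_{t,i+1}$ with $u_i$-subsets of that member. The bounds (4.1) telescope to
$$|\mathcal I_{t,i}|\le(n+1)^w\binom nt\Big/\binom{u_i}t.$$
By (4.2), at most $n(n+1)^w\Lambda(n,r)$ faces have their scope in one of these families.

For every $t$-set $I$, fix a chain $I\subseteq I_1\subseteq\dots\subseteq I_k=N$ with $I_i\in\mathcal I_{t,i}$. Such a chain is found by descending from $N$. The *checkpoints* of a face with scope $I$ are its subfaces with scopes $I_1,\dots,I_k$. Call a checkpoint *closed* if it lies in a face whose clause has been included, and *open* otherwise.

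While some inconsistent face has more than $2^r$ open checkpoints, include its clause. This closes all of its checkpoints. The process therefore adds at most $2^{-r}n(n+1)^w\Lambda(n,r)$ clauses.

To refute an inconsistent face with scope $I$, branch on all of $I_1\setminus I$. At each open checkpoint with scope $I_i$, branch on all of $I_{i+1}\setminus I_i$. Closed checkpoints miss $P$, and all checkpoints of this face with scope $N$ are closed. At most $2^r$ of its checkpoints are open, so the tree has at most $2^r+2^{r+w}$ leaves.

Finally, apply the construction with $r-w-1$ in place of $r$. If this number is negative, use the at most $3^n$ clauses of all inconsistent faces. In both cases (3.2) gives the stated bound. □

## 5 Limits of Cutting Planes

We now construct sets with many inconsistent faces that remain distinguishable after branching. Put
$$L=\lceil n^{1/4}\rceil,\qquad\Delta=4L^3.$$

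### 5.1 Sparse families

We need a family of sets whose members can be identified, up to a short list, after $\rho$ elements have been added. The proof is the usual random coding argument for list decoding.

**Proposition 5.1** *For integers $0\le a,\rho\le n$, there is a nonempty family $\mathcal A$ of $a$-subsets of $N$, with $|\mathcal A|\gtrsim\binom na/\binom{a+\rho}a$, such that:*

*(i) every set of size at most $a+\rho+\Delta$ contains at most $L$ members;*

*(ii) if $|U|\le a+\rho$, then at most $L$ members $A$ satisfy $|A\setminus U|\le L$;*

*(iii) distinct members $A,A'$ satisfy $|A'\setminus A|>L$.*

*Proof* Let $\mu=2^{-(n+1)/L}\binom na/\binom{a+\rho+\Delta}a$. Since $\binom{a+\rho+\Delta}a\le(n+1)^\Delta\binom{a+\rho}a$, it suffices to find $\mu/(2L)$ members. If $\mu<1$, take a single set.

Otherwise sample $\lfloor\mu\rfloor$ sets of size $a$ uniformly and independently. A given set of size at most $a+\rho+\Delta$ contains $L$ or more samples with probability at most
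$$\left(\mu\binom{a+\rho+\Delta}a\Big/\binom na\right)^L=2^{-n-1}.$$
So some outcome satisfies (i), counting multiplicities. It also satisfies (ii), since $U$ and $L+1$ such samples would have a union of size at most $a+\rho+L(L+1)\le a+\rho+\Delta$.

By (ii), each sample $A$ has at most $L$ samples $A'$ with $|A'\setminus A|\le L$, itself included. This relation is symmetric. A greedy selection therefore achieves (iii) and keeps at least a $1/L$ fraction of the samples. □

### 5.2 Arbitrary inequalities

A clause displays the face that it excludes. A general inequality need not, and it can remove parts of many faces. We overcome this by testing each face at a point close to its lowest vertex. An inequality that separates this point turns out to reveal the face through its large coefficients.

**Proposition 5.2** *Let $a,b,\rho,z$ be nonnegative integers with $a+b\le n$ and $\rho\le n$, and let*
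$$\Gamma=\sum_{i\le z+\Delta}\binom bi\binom{n-a-b}i.$$
*There is a set $X\subseteq\{0,1\}^n$ with the following property. Suppose that, in a formulation of $X$ of size $M$, every inconsistent face has a refutation of depth at most $\rho+z$ or with at most $\binom{\rho+z}z$ leaves. Then*
$$M\gtrsim\frac{\binom na\binom{n-a}b}{\binom{a+\rho}a\,\Gamma}.\tag{5.1}$$

*Proof* **The set.** Take $\mathcal A$ from Proposition 5.1. Partition $N$ into blocks $N_1,\dots,N_m$ of size at most $L$, with $m\le L^3$. Classify the pairs $(A,B)$ with $A\in\mathcal A$, $B\subseteq N\setminus A$ and $|B|=b$ according to the numbers $b_\alpha=|B\cap N_\alpha|$. Let $\mathcal F$ be a largest class, so that
$$|\mathcal F|\ge|\mathcal A|\binom{n-a}b(L+1)^{-m}.\tag{5.2}$$
A 0–1 point belongs to $X$ if its set of ones contains no member of $\mathcal A$, or if it has fewer than $b_\alpha$ zeros in some block $N_\alpha$. Thus $F(A,B)$ is inconsistent for every $(A,B)\in\mathcal F$.

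**Test points.** Call a subface $F(U,V)$ of $F(A,B)$ *clean* if $|U|\le a+\rho$, $|V|\le b+z+L$, and $A$ is the only member of $\mathcal A$ contained in $U$. For such a subface, let
$$Z=\{j\notin U:\ U\cup\{j\}\text{ contains a member of }\mathcal A\text{ other than }A\}.$$
Each $j\in Z$ has a member $A'$ with $A'\setminus U=\{j\}$, so $|Z|\le L$ by (ii). The *test point* $p$ of the subface equals $1$ on $U$, $0$ on $V\cup Z$, and $\eta=1/(2L^2)$ elsewhere. It lies in $F(U,V)$.

Call $R\subseteq N\setminus(U\cup Z)$ *safe* if $A$ is the only member contained in $U\cup R$. Singletons are safe, as are subsets of safe sets. We claim that $N\setminus(U\cup Z)$ can be partitioned into at most $L^2$ safe sets. First split it into at most $L$ parts of size at most $L^3$. For each part $R$, property (i) shows that $U\cup R$ contains at most $L-1$ members other than $A$, and each of them meets $R$. Remove from $R$ one element of each. This splits $R$ into a safe set and at most $L-1$ singletons, which proves the claim.

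**What a separating inequality reveals.** Let $cx\ge\beta$ be valid for $X$ and violated by $p$. Define
$$C^+=\{j\notin A\cup V\cup Z:c_j>0\},\qquad C^-=\{j\notin U\cup Z:c_j<0\}.$$
Let $W^\pm=\sum_{j\in C^\pm}|c_j|$ and $W=W^++W^-$. Let $y$ be the incidence vector of $U\setminus C^+$. The vector $p-y$ equals $1$ on $U\cap C^+$, equals $\eta$ outside $U\cup V\cup Z$, and vanishes elsewhere. Hence $c(p-y)\ge\eta W^+-\eta W^-$, and
$$c(x-y)>\eta W-2\eta W^-\qquad\text{for all }x\in X.\tag{5.3}$$
Put
$$\theta=\frac{\eta W}{L}=\frac W{2L^3},\qquad H^-=\{j:c_j<-\theta\},\qquad H^+=\{j:c_j>\theta\}.$$
We show that
$$A\subseteq H^-,\qquad|H^+|\ge b,\qquad|H^-|\le a+\rho+\Delta,\qquad|H^+\setminus B|\le z+\Delta.\tag{5.4}$$

For the first statement, the partition gives a safe set $R\subseteq C^-$ with $\sum_{j\in R}|c_j|\ge W^-/L^2=2\eta W^-$. Given $i\in A$, obtain $x$ from $y$ by setting the coordinates in $R$ to one and coordinate $i$ to zero. The ones of $x$ contain no member of $\mathcal A$, so $x\in X$. Since $c(x-y)\le-2\eta W^--c_i$, inequality (5.3) gives $c_i<-\eta W\le-\theta$.

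For the second, fix a block $N_\alpha$. Obtain $x$ from $y$ by setting all coordinates in $C^-\cup(N_\alpha\setminus H^+)$ to one. Then
$$c(x-y)\le-W^-+L\theta\le\eta W-2\eta W^-.$$
By (5.3), $x\notin X$, so $x$ has at least $b_\alpha$ zeros in $N_\alpha$. All of these lie in $H^+$. Summing over the blocks gives $|H^+|\ge b$.

For the last two, note that at most $2L^3$ indices in $C^+\cup C^-$ have $|c_j|>\theta$. This includes the case $W=0$, where both sets are empty. We have $H^-\subseteq U\cup Z\cup C^-$. Since $A\subseteq H^-$, we also have $H^+\subseteq V\cup Z\cup C^+$. Thus $|H^-|\le a+\rho+L+2L^3$ and $|H^+\setminus B|\le z+2L+2L^3$. This proves (5.4).

**Counting.** Say that an inequality *serves* $(A,B)\in\mathcal F$ if it is violated by the test point of some clean subface of $F(A,B)$. Fix a valid inequality. As $\theta$ ranges over $[0,\infty)$, the pair $(H^-,H^+)$ takes at most $n+1$ values. For each value, (5.4) and (i) leave at most $L$ possibilities for $A$.

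Given $A$, fix a $b$-subset $B_0$ of $H^+$. Both $B_0$ and $B$ are $b$-subsets of $N\setminus A$, and $|B_0\setminus B|\le z+\Delta$. This leaves at most $\Gamma$ possibilities for $B$. So each valid inequality serves at most $(n+1)L\Gamma$ pairs. By (5.2), it remains to show that the formulation serves every pair in $\mathcal F$.

**An unserved pair has no small refutation.** Suppose $(A,B)$ is not served. Every clean subface of $F(A,B)$ then meets $P$, and so cannot be a leaf. Take any refutation of $F(A,B)$ and any binary word with $\rho$ ones and $z$ zeros.

Walk down from the root as follows. If setting the branching variable to one would complete a member of $\mathcal A$ other than $A$, set it to zero without reading the word. Otherwise give it the next letter of the word. Stop when the word is exhausted.

At each node of the walk, the variables set to zero without reading belong to the current set $Z$, so there are at most $L$ of them. Every node visited is therefore clean. The walk thus exhausts the word and ends at an internal node of depth at least $\rho+z$. Distinct words end at nodes with disjoint subtrees. The refutation has depth greater than $\rho+z$ and more than $\binom{\rho+z}z$ leaves, contrary to the hypothesis. □

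### 5.3 Clausal inequalities

For clauses we can use a sparse family for the zeros as well as for the ones. This yields a bound that matches Proposition 4.2.

**Proposition 5.3** *For $0\le r\le n/2$, we have $M^{\rm cl}_{\rm tree}(n,r)\gtrsim2^{-r}\Lambda(n,r)$.*

*Proof* Put $d=r+\lceil\log_2(n+2)\rceil$, $\rho=\lceil d/2+\sqrt n\rceil$ and $a=\lfloor(n-\rho)/3\rfloor$. Take $\mathcal A$ from Proposition 5.1, and let $\mathcal B$ be its image under a permutation of $N$. By averaging over permutations, we may assume that the number of disjoint pairs in $\mathcal A\times\mathcal B$ is at least
$$|\mathcal A|^2\frac{\binom{n-a}a}{\binom na}\gtrsim\frac{\binom na\binom{n-a}a}{\binom{a+\rho}a^2}=\frac{\binom{n+2\rho}{a+\rho,\ a+\rho,\ n-2a}}{\binom{n+2\rho}{2\rho}\binom{2\rho}\rho}\gtrsim\frac{\Lambda(n,2\rho)}{2^{2\rho}}\gtrsim\frac{\Lambda(n,r)}{2^r}.$$
Here the three parts of the multinomial coefficient differ by at most two, so it is within a polynomial factor of $3^{n+2\rho}$. The last step uses (3.2) and $2\rho=r+O(\sqrt n)$.

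Declare a 0–1 point infeasible exactly when its ones contain a member of $\mathcal A$ and its zeros contain a member of $\mathcal B$. If $F(U,V)$ is inconsistent, its lowest and highest vertices show that $U$ contains a member of $\mathcal A$ and $V$ contains a member of $\mathcal B$. Label each clause of a clausal formulation with one such pair. If there are fewer clauses than disjoint pairs, some disjoint pair $(A,B)$ is not a label. We show that every refutation of $F(A,B)$ then has $T>2^r$ leaves.

At each leaf, unit propagation must falsify a clause. Otherwise, assigning $1/2$ to the variables left free would give a point of $P$ in that leaf. Replace each propagation step by a branch, one child of which falsifies a clause. The resulting tree has at most $(n+1)T$ leaves, and each falsifies a clause. Hence, at each leaf, the ones contain a member of $\mathcal A\setminus\{A\}$ or the zeros contain a member of $\mathcal B\setminus\{B\}$.

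Walk down this tree using fair coins. Stop at a leaf, after $d$ steps, or once $\rho$ ones or $\rho$ zeros have been drawn. By Chebyshev's inequality, the last event has probability at most $d/(4n)\le1/4$. Let $U$ be the final set of ones, so $|U|\le a+\rho$.

By (iii), a member $A'\ne A$ starts with more than $L$ elements not set to one. If this number ever drops to $L$, those $L$ variables all receive the value one with conditional probability at most $2^{-L}$. Therefore
$$\Pr[A'\subseteq U]\le2^{-L}\Pr\big[\,|A'\setminus U|\le L\,\big].$$
By (ii), the sum over $A'\ne A$ is at most $L2^{-L}$. The same argument applies to $\mathcal B$.

An unrestricted random walk thus reaches a leaf within $d$ steps with probability at most $1/4+2L2^{-L}\le1/2$. Each deeper leaf has probability at most $2^{-d-1}$, so there are at least $2^d$ leaves. It follows that $(n+1)T\ge(n+2)2^r$, and so $T>2^r$. □

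### 5.4 The RLT hierarchy

A simpler version of the coefficient argument applies to RLT. The set is a blockwise variant of the symmetric function that gives the lower bound on prime implicates in [1].

**Proposition 5.4** *For $0\le r\le n$ and $w=\lceil\sqrt n\rceil$,*
$$M_{\rm RLT}(n,r)\gtrsim3^n\Big/\sum_{i\le2r+4w}\binom{2n}i.$$

*Proof* Partition $N$ into at most $w$ blocks $N_\alpha$ of size at most $w$. Classify the $3^n$ faces $F(A,B)$ by the numbers $a_\alpha=|A\cap N_\alpha|$ and $b_\alpha=|B\cap N_\alpha|$. A largest class $\mathcal F$ has at least $3^n(w+1)^{-2w}$ members. Let $X$ consist of the points with fewer than $a_\alpha$ ones or fewer than $b_\alpha$ zeros in some block. Every face in $\mathcal F$ is inconsistent.

Suppose $F=F(A,B)\in\mathcal F$ misses $P_r$. Give each monomial its mean value over the vertices of $F$. This assignment must violate an RLT constraint. The slack of that constraint is the probability of an assignment to $r$ variables, times the slack of an original inequality at the center of the corresponding subface. So some inequality $cx\ge\beta$ of the formulation is violated at the center $p$ of a subface $F(U,V)$ that fixes at most $r$ further variables.

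Let $y$ be a vertex of the cube that minimizes $cx$, and put
$$W=c(p-y)=\sum_j|c_j|\,|p_j-y_j|,\qquad\theta=W/w.$$
Each block has at least $b_\alpha$ indices with $c_j>\theta$. Otherwise, setting its other coordinates to one in $y$ gives a point $x\in X$ with $cx\le cy+w\theta=cp<\beta$. Symmetrically, each block has at least $a_\alpha$ indices with $c_j<-\theta$.

Let $A_0$ index the $\sum_\alpha a_\alpha$ smallest coefficients and $B_0$ the $\sum_\alpha b_\alpha$ largest, with ties broken by a fixed rule. These sets depend only on $c$. Each index in $(A_0\setminus U)\cup(B_0\setminus V)$ contributes more than $\theta/2$ to $W$, so there are at most $2w$ of them. Hence $|A_0\setminus A|+|B_0\setminus B|\le r+2w$. Since $|A_0|=|A|$ and $|B_0|=|B|$, we obtain
$$|A_0\triangle A|+|B_0\triangle B|\le2r+4w.$$
One inequality therefore accounts for at most $\sum_{i\le2r+4w}\binom{2n}i$ faces of $\mathcal F$. □

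## 6 The Trade-off Curves

### 6.1 Exact exponents

We can now state the main result.

**Proposition 6.1** *Uniformly for $0\le r\le n/2$, and up to factors $2^{O(n^{3/4}\log n)}$,*
$$M_{\rm rank}(n,r)\approx M_{\rm depth}(n,r)\approx\frac{3^{n+r}}{\binom{n+r}r},\qquad M^{\rm cl}_{\rm tree}(n,r)\approx\max\left\{2^n,\ \frac{3^{n+r}}{2^r\binom{n+r}r}\right\}.$$
*For $n/2\le r\le n$, all three quantities are $\approx2^n$.*

*Proof* Choose $a,b$ so that $a+r$, $b$ and $n-a-b$ differ by at most one. Each of these is at least $\lfloor(n+r)/3\rfloor\ge r$, so $a\ge0$. Apply Proposition 5.2 with $\rho=r$ and $z=0$. Then $\Gamma\le(n+1)^{2\Delta}$, and
$$M_{\rm depth}(n,r)\gtrsim\frac{\binom na\binom{n-a}b}{\binom{a+r}a}=\frac{\binom{n+r}{a+r,\ b,\ n-a-b}}{\binom{n+r}r}\ge\frac{\Lambda(n,r)}{(n+r+1)^2}.$$
Propositions 3.1 and 4.1 complete the first statement. The second follows from Propositions 4.2 and 5.3 and Jeroslow's bound. For the last, all three quantities are nonincreasing in $r$ and at least $2^{n-1}$, while $\Lambda(n,\lfloor n/2\rfloor)\approx2^n$ by Stirling's formula. □

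For $r=\lfloor\sigma n\rfloor$, Stirling's formula gives $\Lambda(n,r)=f(\sigma)^{n+o(n)}$, where
$$f(\sigma)=\frac{3^{1+\sigma}\sigma^\sigma}{(1+\sigma)^{1+\sigma}}.$$
The derivative of $\ln f$ is $\ln\frac{3\sigma}{1+\sigma}$, so $f$ decreases strictly from 3 to 2 on $[0,1/2]$. Let $\sigma^*=0.1631\ldots$ be the unique root of $2^{-\sigma}f(\sigma)=2$ in this interval. Then $2^{\sigma^*}=1.1197\ldots$. Table 6.1 shows both curves.

Table 6.1: The base $\lim_{n\to\infty}M(n,\lfloor\sigma n\rfloor)^{1/n}$

| $\sigma$ | 0 | 0.02 | 0.05 | 0.10 | 0.15 | 0.20 | 0.30 | 0.50 |
|---|---|---|---|---|---|---|---|---|
| Rank or depth, arbitrary inequalities | 3 | 2.779 | 2.592 | 2.395 | 2.266 | 2.176 | 2.067 | 2 |
| Tree size, clauses | 3 | 2.741 | 2.504 | 2.235 | 2.042 | 2 | 2 | 2 |

Propositions 3.1 and 6.1 now give the following thresholds.

**Corollary 6.1** *Fix $\sigma\in[0,1]$ and let $r=\lfloor\sigma n\rfloor$.*

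*(i) $M_{\rm rank}(n,r)$ and $M_{\rm depth}(n,r)$ are $2^{n+o(n)}$ if and only if $\sigma\ge1/2$.*

*(ii) $M^{\rm cl}_{\rm tree}(n,r)=2^{n+o(n)}$ if and only if $\sigma\ge\sigma^*$.*

*(iii) $M_{\rm tree}(n,r)$ and $M_{\rm RLT}(n,r)$ are $2^{n+o(n)}$ if $\sigma\ge\sigma^*$.* □

### 6.2 Tree size and RLT with arbitrary inequalities

We have not determined $M_{\rm tree}$ or $M_{\rm RLT}$ exactly. For sublinear $r$, the next result locates the exponent of their saving over $3^n$ within a small constant factor. Let $\varphi=(1+\sqrt5)/2$ and $\gamma=1/\log_2\varphi<1.441$.

**Proposition 6.2** *If $n^{4/5}\le r=o(n)$, then*
$$M_{\rm tree}(n,r)\ge3^n(r/n)^{(\gamma+o(1))r},\qquad M_{\rm RLT}(n,r)\ge3^n(r/n)^{(2+o(1))r},$$
*and both quantities are at most $M_{\rm rank}(n,r)=3^n(r/n)^{(1+o(1))r}$.*

*Proof* In this range $n^{3/4}\log n=o(r)$, so the factors hidden by $\gtrsim$ are absorbed in the exponents. The last statement follows from Propositions 3.1 and 6.1. The bound on $M_{\rm RLT}$ follows from Proposition 5.4 and the estimate $\sum_{i\le k}\binom{2n}i\le(2en/k)^k$.

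For $M_{\rm tree}$, let $\ell$ be the least positive integer with $\varphi^{\ell-1}/(\ell+1)\ge2^r$, so that $\ell=(\gamma+o(1))r$. The sum $\sum_{0\le z\le\ell/2}\binom{\ell-z}z$ is a Fibonacci number and is at least $\varphi^{\ell-1}$. Hence there are $\rho,z\ge0$ with $\rho+2z=\ell$ and $\binom{\rho+z}z\ge2^r$.

Apply Proposition 5.2 with these values, and with $a$, $b$ and $n-a-b$ as equal as possible. The numerator of (5.1) is at least $3^n/(n+1)^2$. The denominator counts certain subsets of size at most $\ell+2\Delta$ of a set with $n+\rho\le2n$ elements. It is therefore at most $(n/r)^{(\gamma+o(1))r}$. □

## 7 Conclusion

We have determined, up to a subexponential factor, how many globally valid inequalities are needed in the worst case to limit backtracking to a given depth. The answer is the same for clauses and for arbitrary inequalities. It is also the same for adaptive branching and for the rank test of partial LP-consistency. When tree size is limited instead, exponentially fewer inequalities suffice, and we have determined this second curve for clauses.

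Two gaps remain. We do not know whether general inequalities improve on clauses for tree size, or whether RLT of level $r$ improves on trees with $2^r$ leaves. Proposition 6.2 limits both improvements for sublinear $r$. It would also be useful to know whether the same curves are attained by sets with formulations of polynomial size.
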